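# The Influence of Memory and Bootstrapping on the Performance of Real-Time Search Algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** real-time search (min-LRTA\*, edge counting, BETA); traversal of unknown directed graphs by finite robots; time-memory tradeoffs; testbeds (reset state space, bypass state space).

## Abstract

We determine how much information an uninformed real-time search algorithm has to store, and in which direction it has to move this information, in order to search directed state spaces efficiently. First, we show that a finite automaton that leaves a constant number of bits on each state and action can search every state space with $n$ states and $e$ actions in $O(en)$ action executions. This is optimal, and settles the complexity of Rabin's problem of traversing an unknown directed graph with a finite robot. The best previous bound was $O(en+n^2\log\log n)$. Second, we study bootstrapping, that is, updating a value from the values of the successor state. We construct state spaces with at most two actions per state and diameter $O(\log^2 n)$ that min-LRTA\*, which bootstraps, searches with $O(n\log^2 n)$ action executions. Every algorithm that does not bootstrap and carries $M$ bits needs $\Omega(n^2/(M\log^2 n))$ action executions in them, even if it is randomized and stores unboundedly much information in the states. A matching algorithm shows that this tradeoff is tight up to polylogarithmic factors.

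## 1 Introduction

A real-time search algorithm [Korf, 1990] moves through a state space and bases its decisions on values that it has left there. Koenig and Simmons [1996a] placed several uninformed algorithms of this kind in a common skeleton and asked which state spaces can tell them apart. Among them are

- edge counting, which executes the action that it has executed least often, and can need exponentially many action executions;
- BETA, which carries a few counters from state to state and searches Eulerian state spaces with $O(e)$ action executions; and
- min-LRTA\*, which computes the value of an action from the values in its successor state and searches every state space of depth $d$ with $O(ed)$ action executions.

Koenig and Simmons required that the values be small, and they proposed analyzing entire classes of algorithms instead of individual examples. Their list suggests two such classes. Min-LRTA\* stores numbers that grow with the state space. It is also the only one of the three algorithms that *bootstraps*, to use the term from reinforcement learning [Sutton and Barto, 2018]. We ask what can be achieved without bootstrapping, and what can be achieved without either feature.

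The second question is an old one. An algorithm with neither feature is a *finite robot*: a finite automaton that walks on a directed graph and writes symbols from a finite alphabet on it. The problem of traversing an unknown directed graph with such a robot goes back to a 1967 lecture of Rabin, see [Bourdonov, 2004a]. Every algorithm needs $\Omega(en)$ moves. Finite robots that need $O(en+n^2\log n)$ moves were found by Bourdonov in 1971 and by [Afek and Gafni, 1994]. [Bourdonov, 2004a] improved the bound to $O(en+n^2\log\log n)$, and [Bourdonov, 2004b] obtained $O(en+n^2\log^* n)$ for a second traversal of a graph that has already been marked. For Eulerian graphs, $O(e)$ moves suffice [Bhatt *et al.*, 2002]. To our knowledge, the gap for general graphs has remained open. We close it with a finite robot that needs $O(en)$ moves (Theorem 1).

Measured by $e$ and $n$, therefore, neither large values nor bootstrapping are of any use. However, the depth of a typical AI search domain is much smaller than its size, and min-LRTA\* profits from this. We show that algorithms that do not bootstrap cannot be guaranteed to profit in the same way unless their memory is almost as large as a map of the state space. To this end, we introduce "bypass state spaces," in which min-LRTA\* is faster than every such algorithm with $M$ bits of memory by a factor of about $n/M$ (Theorem 3). We also show that the factor is never much larger (Theorem 2).

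Earlier lower bounds of this kind that we know of concern particular algorithms [Koenig and Simmons, 1996a] or agents without any memory [Menc *et al.*, 2017]. Ours allows arbitrary update rules, unbounded values, randomization, and almost linear memory.

Both main results concern the same difficulty. An agent learns where an action leads only after it has left the state in which this knowledge is needed. Without bootstrapping, it has to carry the knowledge around a cycle. Theorem 1 shows that a constant number of such trips per action is enough. Theorem 3 shows that the trips cannot be made short, even if the state space is full of shortcuts.

## 2 Notation

A state space has a finite set of states $S$, a start state, and a set of goal states. $A(s)$ is the set of actions of state $s$, and $succ(s,a)$ is the state that results from executing $a\in A(s)$. We write $n=|S|$ and $e=\sum_s|A(s)|$.

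The goal distance of $s$ is $gd(s)$, and the *depth* is $d=\max_s gd(s)$. We assume that $d$ is finite. The *diameter* is the largest distance from any state to any other, and is at least $d$. Logarithms are to base two.

## 3 The Performance Measure

We count the actions executed until a goal state is reached. Computation within a state is not counted. Our upper bounds are for deterministic algorithms and hold however ties are broken. Our main lower bound holds for randomized algorithms, on average over a fixed distribution of state spaces, and hence also in the worst case.

The *traversal problem* is the variant in which the state space is strongly connected and has no goal state. The algorithm then has to execute every action and halt.

## 4 Skeleton of Non-Bootstrapping Algorithms

An algorithm keeps a value for every state and every action, and carries a variable *memory*. All of them are initially blank.

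> 1. $s:=$ the current state. Stop if $s$ is a goal state.
> 2. Read *memory*, the value of $s$, and the values of the actions in $A(s)$.
> 3. Using only this information, choose $a\in A(s)$, rewrite these values, and rewrite *memory*.
> 4. Execute $a$ and go to 1.

**Definition 1** *An algorithm is **non-bootstrapping** if it fits this skeleton. It has **$M$ bits of memory** if its memory has at most $2^M$ possible contents. It is a **finite robot** if, in addition, its memory and all values come from fixed finite sets and line 3 is performed by a fixed finite automaton that scans the list $A(s)$.*

Edge counting and random walks are non-bootstrapping with $M=0$. BETA is non-bootstrapping with $M=O(\log e)$. As is usual for finite robots, line 3 may rewrite all values in the current state, whereas [Koenig and Simmons, 1996a] rewrite only the value of the chosen action.

Min-LRTA\* uses no memory but does not fit the skeleton. Its values $V(s,a)$ are initially zero.

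| Min-LRTA\* | |
|---|---|
| action selection | choose $a\in A(s)$ that minimizes $V(s,a)$ |
| value update | $V(s,a):=1+\min_{a'}V(succ(s,a),a')$ |

We use one published result about it: min-LRTA\* reaches a goal state after $O(ed)$ action executions in every state space of depth $d$ [Koenig and Simmons, 1996b]. Induction on the updates shows that $V(s,a)\le 1+gd(succ(s,a))$, so its values have $O(\log(d+2))$ bits.

## 5 Worst-Case Results

### 5.1 Finite Robots

**Theorem 1** *There is a finite robot that reaches a goal state after $O(en)$ action executions in every state space of finite depth, and that solves the traversal problem with $O(en)$ action executions. For $e\ge 2n$, this bound is tight even among algorithms with unlimited memory.*

The robot performs a depth-first search and maintains paths that lead back to the roots of the strongly connected components found so far. This organization follows [Afek and Gafni, 1994] and [Bourdonov, 2004a], see also [Gabow, 2000]. The new ingredient is the backtracking procedure FindLast, which we describe and analyze in the appendix.

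#### 5.1.1 The Algorithm

States can be marked *visited*, *on the stack*, *root*, and *sentinel*. Actions can be marked *executed*, *down*, and *home*.

The stack is a path of down actions that begins in the start state. Its last state is the *top*. The roots divide the stack into *segments*, each of which begins with a root and extends up to, but not including, the next root.

Initially, the start state is visited, on the stack, and a root. The robot works in rounds and stops whenever it enters a goal state. A round begins in the top $u$, where the robot erases any down mark. There are four cases.

1. **Push.** If $u$ has an unexecuted action, the robot marks one such action executed and down, and executes it. If the successor is unvisited, it is marked visited, on the stack, and root. It is the new top, and the round ends.
2. **Merge.** If the successor in case 1 was already visited, the robot marks it as the sentinel.
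3. **Pop.** If $u$ has no unexecuted action and is not a root, the robot takes $u$ off the stack and marks it as the sentinel.
4. **Halt.** If $u$ has no unexecuted action and is a root, the robot halts.

In cases 2 and 3, the robot is in the sentinel $x$, the down action of the top leads to $x$, and the robot has to get back to the top.

It does so by making *laps*. A lap follows home actions from $x$ to a root $r$, and then follows down actions from $r$ through the top to $x$. If $x$ is on the stack, the second phase meets $x$ twice, and one bit of memory distinguishes the two visits. Thus, a lap scans the stack from $r$ to the top, but the robot notices the end only after it has left the top.

In case 2, the first lap also merges segments. If it meets another root $r'$ after $r$, then it changes every stack state from $r'$ to the top as follows. It erases the root mark, if there is one, and makes the down action of the state its only home action.

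In both cases, the robot then calls FindLast, which uses laps to place a pebble on the top. Finally, it erases the sentinel mark, walks home and then down to the pebble, and removes the pebble.

#### 5.1.2 Its Complexity

**Lemma 1** *The following statements hold at the beginning of every round and whenever FindLast is called.*

*(a) The stack consists of distinct visited states, each except the top having one down action, which leads to the next. All actions of visited states outside the stack have been executed.*

*(b) Every visited state that is not a root has one home action. Following home actions from a visited state $s$ leads to a root, called $root(s)$. If $s$ is on the stack, then $root(s)$ is the first state of its segment.*

*(c) If an executed action leads from $s$ to $s'$, then $root(s)=root(s')$, unless it is the down action from the end of one segment to the beginning of the next.*

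> **Proof:** The statements hold initially. Statement (a) is preserved in every case. A push adds a segment with one state, entered by an action that (c) exempts. A pop changes neither roots nor home actions.
>
> Consider a merge, and let $r=root(x)$. If no root follows $r$ on the stack, then $root(u)=r$, the new action satisfies (c), and nothing else changes.
>
> Otherwise, every changed state previously had a root that comes after $r$. All states on a home path have the same root. Hence the home paths that end in $r$ or an earlier root are unchanged, including that of $x$. Every other home path meets a changed state, at the latest in its old root. From there it now follows the stack to the top, continues to $x$, and ends in $r$.
>
> Thus, exactly the states whose root came after $r$ acquire the root $r$. This gives (b). It also gives (c), both for the new action and for the actions between the merged segments. ∎

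> **Proof of Theorem 1:** A home path terminates and therefore repeats no state. Hence a lap takes at most $2n$ action executions.
>
> Let $K\le e+1$ be the number of visited states. Every round except the last executes a new action or pops a state, so there are at most $e+K+1$ rounds. Each round takes $O(n)$ action executions outside of FindLast.
>
> Segments are created with one state, are concatenated, and lose their last state. They change in no other way. By Theorem 4 in the appendix, all calls of FindLast together take $O(e+K)$ laps. The total is $O(en)$ action executions.
>
> Suppose that the robot halts in $u$ by case 4. Let $C$ be the set of visited states with root $u$. The only stack state in $C$ is $u$. By Lemma 1(a), all actions of states in $C$ have been executed. By Lemma 1(c), none of them leaves $C$. In a strongly connected state space, this means that $C=S$ and the traversal is complete. In a state space of finite depth, it means that $C$ contains a goal state, so the robot would have stopped earlier.
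>
> For the lower bound, take a chain of $n-1$ states and a goal state with one action back to the start. Give the last state of the chain $e-n+1$ actions. One of them leads to the goal state and the others lead to the start. If the algorithm tries the correct action last, it executes at least $(e-n)(n-1)$ actions. Every traversal of this graph takes at least as many. ∎

### 5.2 Algorithms with More Memory

The bound of Theorem 1 does not improve when the depth is small. To exploit small depth, an algorithm can imitate min-LRTA\* and deliver its updates late.

**Theorem 2** *There is a constant $M_0$ such that, for every $M\ge M_0$, some non-bootstrapping algorithm with $M$ bits of memory and values of $O(\log(d+2))$ bits reaches a goal state after*

$$O\!\left(ed\left(1+\frac{n\log(d+2)}{M}\right)\right)$$

*action executions.*

> **Proof:** The algorithm simulates min-LRTA\*. It maintains the path $u_0,\dots,u_k$ that remains of the simulated walk when cycles are erased as they are closed. The current state is $u_k$.
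>
> For $i<k$, the action from $u_i$ to $u_{i+1}$ is marked *pending*. The value that min-LRTA\* assigned to it is stored as a *note* in $u_{i+1}$. All actions that are not pending have their correct values. In particular, all actions of $u_k$ do.
>
> The algorithm chooses an action as min-LRTA\* would, marks it pending, and executes it. If the successor has no pending action, its values are correct. The algorithm computes the note from them, and the path grows.
>
> Otherwise, the successor is some $u_j$, and the pending actions of $u_j,\dots,u_k$ form a cycle of length $\ell\le n$. The algorithm marks $u_j$ and does the following while walking around the cycle.
>
> - It delivers the notes in $u_{j+1},\dots,u_k$ to their predecessors. The values in $u_j$ are then those that min-LRTA\* read in its latest update. This also holds for $\ell=1$, when there is nothing to deliver.
> - It computes the note for $u_k$ in a spare field of $u_j$ and delivers it.
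> - It clears the marks on the cycle and resumes the simulation in $u_j$.
>
> Write each note in binary, followed by an end symbol. In the order of the cycle, the notes form a string of $O(\ell\log(d+2))$ symbols. One trip around the cycle moves the next $\Theta(M)$ symbols into memory. The following trip appends each of them to the first recipient whose note is incomplete.
>
> Hence the cycle costs $O(\ell(1+n\log(d+2)/M))$ action executions. Every simulated action execution belongs to at most one erased cycle, so the lengths $\ell$ sum to $O(ed)$. ∎

## 6 Average-Case Results

We now show that the factor $n/M$ in Theorem 2 cannot be avoided. In this section, line 3 of the skeleton may use random bits and may depend arbitrarily on the name of the current state. The values may be arbitrarily large.

### 6.1 Bypass State Spaces

Let $B\ge2$ be a power of two and let $h\ge1$, with $N:=B^h\ge64$. Put $b:=8\log N$.

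A *bolt* is a row of $b$ states with two actions each. In every state, an independent fair coin decides which action is the *forward* action and which is the *drop* action. Forward actions lead along the row. A bolt is *passed* when the forward action of its last state is executed. Bolts are combination locks in the sense of [Moore, 1956]. They resemble reset state spaces, except that a mistake sends the agent onward instead of back.

A *block* has an entrance and is followed by an exit state, which is not part of it.

- A block of level 0, or *corridor*, is a row of $b$ states with one action each. The last action leads to the exit.
- A block of level $i\ge1$ has a *lock* and an *interior*. The interior consists of $B$ blocks of level $i-1$ in series, the last of which leads to the exit.
- The lock is a complete binary tree with $B^i$ leaves, directed away from its root. The root is the entrance of the block. Every leaf is the first state of a bolt.
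- One bolt of the lock, chosen uniformly and independently, is *live*. Passing it leads to the exit of the block. Passing any other bolt, or executing a drop action, leads to the beginning of the interior.

**Definition 2** *The **bypass state space** consists of a block of level $h$, its exit $z$, and a goal state. The start state is the entrance of the block. The live bolt of this block leads to the goal state instead of $z$. The only action of the goal state leads to $z$, and the only action of $z$ leads to the start state.*

Thus, the corridors form a ring. A shortcut past $B^i$ corridors is hidden among $B^i$ bolts. The names of the states and actions do not depend on the random choices.

**Lemma 2** *Every bypass state space is strongly connected, has at most two actions per state, and has diameter $O(hB\log n)$. Its size satisfies $N\le n\le4hbN$.*

> **Proof:** The locks of each level have fewer than $(b+1)N$ states together, and the corridors have $bN$ states. Hence $N\le n\le(h+1)(b+1)N\le4hbN$.
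>
> Let $\lambda=b+\log N+1$. Every block can be crossed in at most $\lambda$ steps. From any state of a lock, the interior can be reached in at most $\lambda$ steps. By induction, every state of a block of level $i$ can be reached from its entrance, and can reach its exit, in at most $(iB+1)\lambda$ steps. Hence the diameter is at most $2(hB+1)\lambda+1$. ∎

### 6.2 The Lower Bound

**Theorem 3** *Let $1\le M\le n/(512h)$. In a random bypass state space, every non-bootstrapping algorithm with $M$ bits of memory executes, with probability at least $1/2$, at least*

$$\frac{n^2}{8192\,h^2M}$$

*actions before it reaches the goal state.*

A *trial* is a walk from the start state to $z$. For the analysis, we let the algorithm continue past the goal state. The state space is acyclic without the action of $z$, so a trial visits every state at most once. We may therefore draw the random bits of the algorithm in advance, independently for each pair of a state and a trial number.

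Put

$$y:=N/32,\qquad P:=\left\lfloor\frac{by}{4M}\right\rfloor=\left\lfloor\frac{bN}{128M}\right\rfloor .$$

Lemma 2 and the bound on $M$ give $P\ge1$, and thus $P\ge bN/(256M)$.

The first step is a crossing-sequence argument in the style of [Hennie, 1965].

**Lemma 3** *The probability that at least $y$ different bolts are passed during the first $P$ trials is at most $1/4$.*

Thus, every bolt that is passed has to be paid for with $\Omega(b)$ bits carried around the ring.

> **Proof:** Fix the random bits of the algorithm and the live bolts, so that only the coins remain random. Let $\tau=(\tau_1,\dots,\tau_P)$ be a sequence of memory contents. The *$\tau$-run* is the run in which the memory is overwritten with $\tau_t$ at the beginning of trial $t$. For every outcome of the coins, the true run equals one of these at most $2^{MP}$ runs.
>
> Fix $\tau$. Order the states of each block recursively: first the inner nodes of its tree, then its bolts one after the other, and then its interior. Put the goal state and $z$ last. Every action except that of $z$ leads forward in this order, whatever the coins are.
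>
> The *record* of a state lists the trials in which it is visited and, for each visit, the memory on arrival, the action chosen, and the memory on departure. We claim that the record of $s$ in the $\tau$-run is determined by the coins of the states before $s$.
>
> This follows by induction along the order. The arrivals in $s$ are determined by $\tau$ and by the records and coins of earlier states. The values in $s$ change only during visits to $s$ and do not depend on its successors. Hence the arrivals in $s$ determine the rest of its record.
>
> Consider a bolt. Let $X_j$ be the number of visits to its $j$th state, and let $X_{b+1}$ be the number of times it is passed. The actions chosen in the $j$th state are determined before its coin is revealed. Therefore, the conditional expectation of $X_{j+1}$, given all earlier coins, is $X_j/2$. Since $X_1\le P$, the bolt is passed with probability at most $P2^{-b}$, conditional on any outcome of the coins before the bolt.
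>
> It follows that any given $y$ bolts are all passed in the $\tau$-run with probability at most $(P2^{-b})^y$. There are $hN$ bolts. Since $h\le N$ and $P\le bN\le N^2$, we have $hNP\le N^4=2^{b/2}$. A union bound over $\tau$ and over the sets of $y$ bolts gives
>
> $$2^{MP}\,(hNP\,2^{-b})^y\le2^{by/4}\,2^{-by/2}=2^{-by/4}\le1/4.\qquad∎$$

Now stop the true run after $P$ trials or as soon as $y$ different bolts have been passed, whichever happens first. Call a block *open* if its live bolt has been passed by then. Let $W$ be the sum of $B^i$ over all open blocks, where $i$ is the level of the block.

**Lemma 4** *The expectation of $W$ is at most $2y$.*

Thus, passing a new bolt saves at most two corridors on average, whichever lock the algorithm works on.

> **Proof:** Consider a block with $q=B^i$ bolts. Fix all random choices except that of its live bolt. Consider the stopped run in the modified state space in which none of these $q$ bolts is live. Let $c_1,\dots,c_j$ be the bolts of this lock that it passes, in the order in which they are first passed.
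>
> The true run agrees with this run until it passes the live bolt. Hence the block is open with probability $j/q$.
>
> Let $Y$ be the number of different bolts of this lock that the true stopped run passes. If $c_t$ is live, then $Y\ge t$. If none of $c_1,\dots,c_j$ is live, then $Y=j$. Therefore,
>
> $$E[Y]\ge\frac{j(j+1)/2+(q-j)j}{q}\ge\frac j2=\frac q2\Pr[\text{the block is open}].$$
>
> Average over the fixed choices and sum over all blocks. The variables $Y$ sum to at most $y$. ∎

> **Proof of Theorem 3:** By Lemma 4 and Markov's inequality, $W\ge N/2$ has probability at most $4y/N=1/8$. Together with Lemma 3, this shows that, with probability at least $1/2$, the stopped run consists of $P$ complete trials and $W<N/2$.
>
> In this case, the block of level $h$ is not open, since it alone would contribute $N$ to $W$. Hence the goal state has not been reached.
>
> A trial that enters a block that is not open enters all $B$ blocks of its interior. Every trial therefore traverses every corridor that is not contained in an open block. There are at least $N-W>N/2$ such corridors. The number of action executions is at least
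>
> $$P\cdot\frac{bN}{2}\ge\frac{(bN)^2}{512M}\ge\frac{n^2}{8192\,h^2M}.\qquad∎$$

**Corollary 1** *Consider state spaces with at most two actions per state. The lower bounds below hold for infinitely many $n$.*

*(a) For diameter $O(\log^2n)$ and $M_0\le M\le n/(512\log n)$, the best complexity of a non-bootstrapping algorithm with $M$ bits of memory is $n^2/M$ up to polylogarithmic factors. Min-LRTA\* needs only $O(n\log^2n)$ action executions.*

*(b) For every fixed $\varepsilon>0$ and diameter at most $n^\varepsilon$, the best complexity of a finite robot is $\Theta(n^2)$. Min-LRTA\* needs only $O(n^{1+\varepsilon})$ action executions.*

> **Proof:** For (a), apply Theorem 3 with $B=2$ and $h=\log N\le\log n$. The upper bound is Theorem 2. For (b), apply Theorem 3 with a fixed $h>1/\varepsilon$ and growing $B$. The diameter is then $O(n^{1/h}\log n)$, and the upper bound is Theorem 1. ∎

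## 7 Summary of the Results

The table shows the best possible complexity of each class, with $M$ in the range of Corollary 1(a).

| | All state spaces with $e\ge2n$ | At most two actions per state, diameter $O(\log^2n)$ |
|---|---|---|
| Finite robots | $\Theta(en)$ | $\Omega(n^2/\log^2n)$ and $O(n^2)$ |
| Non-bootstrapping, $M$ bits | $\Theta(en)$ | $n^2/M$ up to polylogarithmic factors |
| Min-LRTA\* | $\Theta(en)$ | $O(n\log^2n)$ |

A worst-case analysis in terms of size alone cannot distinguish min-LRTA\* from the best finite robot. Bypass state spaces distinguish it from all non-bootstrapping algorithms with small memory at once. By Theorem 1, no testbed with a bounded number of actions per state can separate min-LRTA\* from this whole class by more than a polylogarithmic factor beyond the separation that they achieve.

These results have limits. The constant in Theorem 1 is large, and we do not propose the robot as a practical replacement for min-LRTA\*. We also do not know the best complexity of non-bootstrapping algorithms in state spaces that have both small depth and many actions per state.

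## 8 Conclusion

A constant number of bits per state and action suffices to search arbitrary directed state spaces with the optimal number $O(en)$ of action executions. Exploiting small depth is a different matter. It requires information to travel against the direction of the actions. Bootstrapping provides this in every step, while an algorithm that has to carry the information can be slowed down by a factor of about $n/M$.

Bypass state spaces isolate this effect, and thus complement reset and quicksand state spaces as testbeds. It remains open whether an algorithm that does bootstrap can achieve $O(ed)$ with values and memory of constant size.

## A The Complexity of Backtracking

We treat the segments of Section 5.1 as *lists* of *cells*, each of which holds a constant number of bits. The lists change by three operations:

- a list with one blank cell is created;
- two lists are concatenated; or
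- the last cell of a list with at least two cells is removed.

A merge of several segments is a sequence of concatenations. The operations do not change the contents of the cells.

Between operations, FindLast can be called on a list. It is a finite automaton that accesses the list only by laps. In a lap, it reads and rewrites the cells from first to last, and learns that the list has ended only after leaving the last cell. Its task is to place a pebble on the last cell.

The halving method of [Afek and Gafni, 1994] does this in logarithmically many laps. To need only a constant number on average, we keep markers at geometrically growing distances from the end and repair them lazily, much as the zones of [Hennie and Stearns, 1966] are maintained. Each marker records its scale in its own width. It can therefore be recognized quickly wherever it is, and concatenations require no work at all.

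Let $dist(p)$ be the number of cells after cell $p$. A cell can hold an opening bracket, a closing bracket, or neither. It also has a temporary *tick* bit and room for a fixed number of named pebbles.

A *marker of rank $r\ge1$* is a closing bracket whose nearest preceding bracket is an opening bracket exactly $r$ cells earlier. The position of the marker is that of the closing bracket. To erase a marker is to erase this closing bracket. Leftover opening brackets do no harm.

**Lemma 5** *Suppose that a number $r\ge1$ is represented by a pebble on the $r$th cell. Each of the following takes $O(r)$ laps:*

*(a) increasing or decreasing $r$ by one, provided that the result is a position in the list;*

*(b) advancing a pebble by $r$ or by $2^r$ cells, or finding that the list is too short;*

*(c) testing whether $dist(p)\ge c\cdot2^r$, for a pebble $p$ and an integer $1\le c\le8$;*

*(d) finding whether there are zero, one, or several markers of rank $r$, pebbling the marker if it is unique, and erasing all of them if desired.*

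> **Proof:** In $O(1)$ laps, the automaton can put a pebble on the first cell, copy a pebble, or compare two pebbles. It can also advance a pebble by one cell, by picking it up and dropping it in the next cell. If the list ends first, it restores the pebble from a copy.
>
> It can therefore repeat a step $r$ times, by advancing an auxiliary pebble from the first cell to the $r$th. To decrease $r$, it advances two adjacent pebbles until the leading one reaches the $r$th cell. This gives (a) and the first part of (b).
>
> To advance $p$ by $2^r$, tick exactly the cells after $p$. Then repeat $r$ times a lap that unticks the first, third, fifth, and so on, of the ticked cells. The first cell that remains ticked, if there is one, is $2^r$ cells after $p$. Doing this $c$ times to a copy of $p$ gives (c).
>
> For (d), tick exactly the opening brackets. Repeat $r$ times a lap that shifts all ticks forward by one cell. Between two shifts, delete the ticks that lie on brackets. The ticked closing brackets are then the markers of rank $r$, and the remaining tasks take $O(1)$ laps. ∎

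FindLast is the following procedure, where `first` denotes the first cell.

```
r := 1
loop
  if there is exactly one marker m of rank r
     and 4*2^r <= dist(m) < 8*2^r then
    p := m; exit loop
  if there is at most one marker of rank r
     and dist(first) < 8*2^r then
    p := first; exit loop
  erase all markers of rank r          (we say that rank r fails)
  r := r+1
erase all brackets after p
for i := r-1 downto 1
  if dist(p) >= 7*2^i then
    while dist(p) >= 7*2^i
      advance p by 2^i cells
    write an opening bracket at p
    advance p by i cells
    write a closing bracket at p
while dist(p) >= 1
  advance p by one cell
erase all ticks and all pebbles except p
```

If rank $r$ fails, then the list has two markers of rank $r$ or more than $8\cdot2^r$ cells. In either case it has at least $r+1$ cells. Hence $r$ can always be represented, the loop terminates, and $p$ ends on the last cell.

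New brackets are written from left to right into a cleared suffix. Opening brackets disappear only as part of a suffix. Consequently, a marker keeps its rank for as long as it exists, and markers arise only in the for-loop.

**Lemma 6** *A call of FindLast takes $O(1+\sum i)$ laps, where the sum is over the ranks $i$ that fail. It creates at most one marker of each rank that fails, and no others. If rank $i$ fails, then at the end of the call either*

*(A) some marker $m$ of rank $i$ satisfies $5\cdot2^i\le dist(m)<7\cdot2^i$, or*

*(B) $dist(\mathit{first})<7\cdot2^i$.*

> **Proof:** Suppose that the loop exits at $r$, so that exactly the ranks $1,\dots,r-1$ fail. At that time, $dist(p)<8\cdot2^r$. After iteration $i$ of the for-loop, $dist(p)<7\cdot2^i$.
>
> Hence $dist(p)<16\cdot2^i$ at the beginning of iteration $i$, and its while-loop runs a constant number of times. The final while-loop begins with $dist(p)<16$. Lemma 5 now gives the bound on the laps.
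>
> If iteration $i$ writes brackets, the opening bracket has distance at least $6\cdot2^i$ and less than $7\cdot2^i$. Since $i\le2^i$, the new marker satisfies (A).
>
> If $p$ is on a marker of rank $i+1$ with $dist(p)\ge4\cdot2^{i+1}$, then iteration $i$ does write brackets. This applies to the marker selected by the loop and to every newly written marker. Thus, iteration $i$ can write nothing only if $p$ is still on the first cell, and then (B) holds. ∎

For the analysis, we give every list a *drift* $D_r$ for each rank $r$.

- The drift is set to zero when the list is created, and at the end of every call in which rank $r$ fails.
- Removing a cell increases the drift by one.
- A concatenation inherits the drift of the longer list, increased by the length of the shorter list. Ties are broken arbitrarily.

**Lemma 7** *If rank $r$ fails while the list has at most one marker of rank $r$, then $D_r\ge2^r$.*

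Thus, a rank can fail only if its markers are duplicated or the list has changed substantially on its scale.

> **Proof:** Suppose that $D_r<2^r$. Trace the list back, through the longer list of each concatenation, to the last time at which $D_r$ was set to zero. At that time, (A) or (B) held for rank $r$. This follows from Lemma 6, or from the fact that a new list satisfies (B). Since then, fewer than $2^r$ cells have been added or removed in total, and rank $r$ has not failed.
>
> If (B) held, then now $dist(\mathit{first})<8\cdot2^r$. The loop therefore exits at rank $r$, a contradiction.
>
> If (A) held, let $m$ be the marker. Its cell has satisfied $4\cdot2^r<dist(m)<8\cdot2^r$ ever since, and so has not been removed. We show that no intermediate call has erased $m$. Such a call exits its loop at some rank $r'\le r$.
>
> If $r'<r$, the loop erases only markers of smaller ranks. It selects a cell $p$ with $dist(p)<8\cdot2^{r'}\le4\cdot2^r$, so $m$ lies before $p$ and survives.
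>
> If $r'=r$, there is at most one marker of rank $r$. This marker is $m$, the first test selects it, and again it survives.
>
> Hence $m$ still exists. By assumption it is the only marker of rank $r$, so the first test succeeds, a contradiction. ∎

**Theorem 4** *In any sequence of operations that creates $K$ cells, any $Q$ calls of FindLast take $O(Q+K)$ laps together.*

> **Proof:** Here $Q$ counts all calls made during the sequence. Define the *weight* of a new list to be one and the weight of a concatenation to be the sum of the two weights. Removals do not change weights, so the weight of a list is at least its length.
>
> For every $t\ge1$, at most $K/t$ concatenations join two lists of weight at least $t$. To see this, restrict the forest of concatenations to the nodes of weight at least $t$. Its leaves account for disjoint sets of at least $t$ cells, so there are at most $K/t$ leaves. The concatenations in question are its nodes with two children, and there are no more of these than leaves.
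>
> Let $\ell$ denote the length of the shorter list in a concatenation. It follows that
>
> $$\sum_{\text{concatenations}}\min(\ell,2^r)\le\sum_{t=1}^{2^r}\frac Kt\le K(r+1).$$
>
> Let $F_r$ be the number of failures of rank $r$ with at most one marker of rank $r$. By Lemma 7, the increments that make up the drift at such a failure sum to at least $2^r$. This remains true if each increment is capped at $2^r$. No increment is counted for two failures, since a failure resets the drift. There are at most $K$ removals. Therefore,
>
> $$F_r\le\frac{K(r+2)}{2^r}.$$
>
> Let $F'_r$ be the number of the other failures of rank $r$. Each of them erases at least two markers of rank $r$. By Lemma 6, at most $F_r+F'_r$ such markers are ever created. Hence $2F'_r\le F_r+F'_r$, that is, $F'_r\le F_r$.
>
> By Lemma 6, the total number of laps is
>
> $$O\Big(Q+\sum_{r\ge1}r\,(F_r+F'_r)\Big)=O\Big(Q+K\sum_{r\ge1}\frac{r(r+2)}{2^r}\Big)=O(Q+K).\qquad∎$$
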